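# The Best Cramér–Rao Bound for the Risk in Estimating the Value of a Probability Density

Claude

*Autonomous unpublished manuscript*

Brown and Farrell (1990) applied the Cramér–Rao inequality to one family of Lipschitz densities. They found that the minimax squared error risk for estimating $f(0)$ is asymptotically at least .69 times the risk of the best kernel estimator. This article determines how far their method can be taken. For any real estimand, multiparameter families are shown to give no more than one-parameter families. For their class of densities, with upper bound $a\le4$, the best asymptotic constant over all families is identified exactly by a variational formula. It lies between .797 and .808. Finally, for every sample size, convex class of densities, and affine functional, the method yields at least $\gamma\approx.463$ times the minimax risk of affine estimators. The constant $\gamma$ is explicit and, in this generality, cannot be increased.

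KEY WORDS: Cramér–Rao inequality; Density estimation; Kernel estimator; Least favorable family; Minimax risk.

## 1. INTRODUCTION

### 1.1 Overview

The Cramér–Rao inequality turns a bound $r$ on the maximum risk of an estimator into a differential inequality for its mean. If that inequality has no solution on some subfamily, then $r$ is a lower bound for the minimax risk. Brown and Farrell (1990) solved the inequality numerically for one family of densities. Their discussion raises three questions.

1. Would a multidimensional subfamily give a better bound?
2. What is the best asymptotic bound over all subfamilies? They expected at most a few percent more than their .69.
3. Does the bound stay near the kernel risk in other problems, at finite sample sizes, as they conjectured?

Theorem 2.1 answers the first question in the negative. Theorem 2.2 gives the constant in the second, which is more than 15% above .69. Theorem 2.3 settles the third for affine functionals on convex classes, with the sharp constant, when the comparison is with the best affine estimator.

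### 1.2 Asymptotic and Finite-Sample Results

Sacks and Ylvisaker (1981) found the asymptotically best kernel estimator in the Lipschitz problem. The hardest linear family method of Donoho and Liu (1991), which uses the exact risk for a bounded normal mean, shows that the minimax risk is asymptotically at least .85 times the risk of that estimator. Brown and Low (1991) compared the two methods in examples. Theorem 2.2 does not improve the figure .85. It shows that no Cramér–Rao bound, from a subfamily of any dimension, can reach it.

For finite samples from convex classes, Juditsky and Nemirovski (2009) proved that affine estimators are nearly minimax for the length of confidence intervals. For squared error, under compactness assumptions, Polyanskiy and Wu (2021, theorem 1) proved that they are within a factor $(1+\sqrt e)^2\approx7.02$ of minimax. Theorem 2.3 implies the factor $1/\gamma\approx2.16$. Its sharpness refers to the Cramér–Rao bound, not to the minimax risk itself.

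### 1.3 One-Parameter Subfamilies

That a hardest one-parameter subfamily determines the local information bound goes back to Stein (1956). The question here is global, because a single bias function must be defined on the whole class. Tsang (2020) optimized the multiparameter Bayesian bound of Gill and Levit (1995) for a fixed prior and obtained a least favorable vector field. For the minimax problem, single curves turn out to suffice.

The family of Brown and Farrell raises a triangle over a flat density. The better families below also lift the density on either side of the triangle, before the triangle grows to cover that region.

### 1.4 The Cramér–Rao Inequality

Lower bounds are obtained by integrating the inequality against a weight function. This device is due to Brown and Gajek (1990), and the form (2.2) is essentially theorem 2 of Young (2026). An upper bound on what the method can give requires a solution of the inequality on the whole class. The Appendix constructs one by adapting the extension formula of McShane (1934), as is customary for Hamilton–Jacobi equations.

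## 2. MAIN RESULTS

### 2.1 Definitions

Let $\mathfrak F$ be a class of densities with respect to a $\sigma$-finite measure. A real quantity $T(f)$ is to be estimated under squared error from a sample of size $n$.

A *path* is a family $f_t\in\mathfrak F$, $t_0\le t\le t_1$, such that $t\mapsto\sqrt{f_t}$ is absolutely continuous in $L^2$ and $T(f_t)$ is continuous. A single point counts as a path. The Fisher information and the arc length are
$$i(t)=4\|d\sqrt{f_t}/dt\|^2,\qquad ds=\sqrt{n\,i(t)}\,dt .$$
Thus $\|\sqrt{f_t}-\sqrt{f_{t'}}\|\le|s(t)-s(t')|/(2\sqrt n)$.

If an estimator $\delta$ has maximum risk at most $r$, then along every path its mean $m$ is absolutely continuous and
$$|T-m|\le\sqrt r,\qquad |m'(t)|\le\sqrt{n\,i(t)}\,\sqrt{r-(T-m)^2}\quad\text{a.e.}\tag{2.1}$$
This is the Cramér–Rao inequality. No regularity of $\delta$ is needed. Indeed, put $\Delta=m(f)-m(g)=\int(\delta-m(f))(f^{\otimes n}-g^{\otimes n})$. Then (2.1) follows from the Cauchy–Schwarz bound
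$$|\Delta|\le\sqrt n\,\|\sqrt f-\sqrt g\|\left\{(\mathrm{var}_f\,\delta)^{1/2}+(\mathrm{var}_g\,\delta+\Delta^2)^{1/2}\right\}.$$

For a given path, let $r_*$ be the infimum of the $r$ for which (2.1) has an absolutely continuous solution. This is the bound of Brown and Farrell, without their symmetrization.

Let $B_n$ be the infimum of the $r$ for which a single function $m:\mathfrak F\to\mathbf R$ is such a solution along every path. Then $B_n$ is a lower bound for the minimax risk. On a smooth finite-dimensional subfamily with continuous nonsingular information matrix $I$, such an $m$ is locally Lipschitz and satisfies
$$r\ge\nabla m^{\mathsf T}(nI)^{-1}\nabla m+(T-m)^2\quad\text{a.e.}$$
So no bound deduced from the multiparameter inequality exceeds $B_n$.

### 2.2 The Lower Bound

**Theorem 2.1.** For every $\mathfrak F$, $T$, and $n$, the bound $B_n$ is the supremum of $r_*$ over all paths.

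*Proof.* Clearly $B_n\ge\sup r_*$. Suppose that $\alpha>c>(\sup r_*)^{1/2}$. By Theorem A.1(b) of the Appendix, no path escapes in the sense defined there. Hence $B_n\le\alpha^2$ by Theorem A.1(a). ∎

The following estimate of $r_*$ will be used throughout. Suppose that $T(f_t)$ and $h(t)\ge0$ are absolutely continuous. If $m$ solves (2.1) and $\beta=T-m$, then
$$\int h\,dT=\int(hm'-h'\beta)\,dt+[h\beta]_{t_0}^{t_1}.$$
The Cauchy–Schwarz inequality, applied to the integrand, gives
$$\sqrt{r_*}\ \ge\ \frac{\int h\,dT}{\int(h'^2+n\,i\,h^2)^{1/2}dt+h(t_0)+h(t_1)}.\tag{2.2}$$

### 2.3 The Best Asymptotic Bound

Let $\mathfrak F_{a,b}$ consist of the densities on the line that, on $[-\frac18,\frac18]$, are bounded by $a$ and have Lipschitz constant at most $b$. Let $T(f)=f(0)$. The best kernel estimator has asymptotic maximum risk $(a^2b^2/3n^2)^{1/3}$.

For positive numbers $x_1,\dots,x_N$, put
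$$V_j=\frac1{j^2}\sum_{i\le j}\frac{j-i+\frac12}{x_i}.\tag{2.3}$$
Let $\alpha_*$ be the infimum of the $\alpha>0$ for which there are $N$ and $x_1\ge\dots\ge x_N>0$ with all $V_j\le\alpha^2$ and
$$\sum_{j=1}^N\sqrt{\alpha^2-V_j}\ \ge\ \frac12\sum_{j=1}^Nx_j.\tag{2.4}$$

**Theorem 2.2.** Let $0<a\le4$ and $b>0$. For estimation of $f(0)$ over $\mathfrak F_{a,b}$,
$$\lim_{n\to\infty}\left(\frac{3n^2}{a^2b^2}\right)^{1/3}B_n=3^{1/3}\alpha_*^2,\qquad\text{and}\qquad .797<3^{1/3}\alpha_*^2<.808 .$$

The condition $a\le4$ allows a density to be close to $a$ on all of $[-\frac18,\frac18]$. The limit is proved here and the numerical bounds in Section 2.4.

*Proof.* Put $\varepsilon=(ab/n)^{1/3}$ and $w=\varepsilon/b$, so that $n\varepsilon^2w=a$. Measure $T$ in units of $\varepsilon$. The claim is then that $B_n\to\alpha_*^2$.

For $x_1\ge\dots\ge x_N$, let $U_i$ be the uniform density on $[-x_i,x_i]$. Since $\langle U_i,U_l\rangle=1/(2x_{\min(i,l)})$,
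$$\|U_1+\dots+U_j\|^2=j^2V_j.\tag{2.5}$$
In particular, $V_j$ is the mean of $1/(2x_{\min(i,l)})$ over $i,l\le j$. The minimum increases stochastically with $j$, so $V_j$ is nondecreasing.

*Step 1: the upper bound.* Let $\alpha>\alpha_*$. Choose $x_1\ge\dots\ge x_N$ so that the numbers $c_j=(\alpha^2-V_j)^{1/2}$ are positive and (2.4) is strict. Then $\alpha>c_1\ge\dots\ge c_N$. Take $n$ so large that $wx_1\le\frac18$.

Given a path, put $F_t(x)=f_t(wx)/\varepsilon$ for $|x|\le x_1$. These functions are 1-Lipschitz. The bound $f_t\le a$ gives
$$\|F_t-F_{t'}\|^2\le\frac{4a}{w\varepsilon^2}\|\sqrt{f_t}-\sqrt{f_{t'}}\|^2\le|s(t)-s(t')|^2.\tag{2.6}$$

Apply Theorem A.1 with $c=c_1$, and suppose that the path escapes. With $u$ as in (A.1), the function $e(t)=F_t(0)-u(t)$ then passes from $-c_1$ to $c_1$.

There are intervals $J_1\supset\dots\supset J_N$ such that $e$ runs from $-c_j$ to $c_j$ on $J_j$, with $|e|\le c_j$ throughout. To obtain them, let $J_0$ be the whole parameter interval. End $J_j$ at the first time in $J_{j-1}$ at which $e=c_j$, and begin it at the last earlier time at which $e=-c_j$.

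Let $A_j(t)=\langle U_j,F_t\rangle$. Since $|A_j(t)-F_t(0)|\le x_j/2$,
$$\sum_j\int_{J_j}d(A_j-u)\ \ge\ \sum_j(2c_j-x_j)>0 .$$
With $J_{N+1}=\emptyset$, the left side equals
$$\sum_j\int_{J_j\setminus J_{j+1}}d(A_1+\dots+A_j-ju).$$
By (2.5) and (2.6), $d(A_1+\dots+A_j)\le j\sqrt{V_j}\,ds$. On $J_j$ we have $du=(\alpha^2-e^2)^{1/2}ds\ge\sqrt{V_j}\,ds$. So the last sum is at most 0, a contradiction. No path escapes, and $B_n\le\alpha^2$.

*Step 2: from Lipschitz functions to densities.* Let $F_t$, $0\le t\le t_1$, be 1-Lipschitz functions on the line with $F_0=0$. Suppose that $F_t(x)$ is absolutely continuous in $t$, with derivative satisfying $|\dot F_t(x)|\le Ce^{-|x|}$. Put $F_{-t}=-F_t$.

Fix $0<a'<a$. Define $f_t(x)=a'+\varepsilon F_t(x/w)$ on $[-\frac18,\frac18]$, and spread the remaining mass uniformly on $[1,2]$. For large $n$ this is a path in $\mathfrak F_{a,b}$, and $n\,i(t)\le(a/a')\|\dot F_t\|^2+o(1)$ uniformly. The interval $[1,2]$ contributes only $O(n\varepsilon^2w^2)=O(w)$.

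Let $h\ge0$ be Lipschitz with $h(t_1)=0$, and extend it evenly. Applying (2.2) and letting $a'\uparrow a$ gives
$$\liminf_n\sqrt{B_n}\ \ge\ \frac{\int_0^{t_1}h\,\dot F_t(0)\,dt}{\int_0^{t_1}(h'^2+h^2\|\dot F_t\|^2)^{1/2}dt}.\tag{2.7}$$

*Step 3: an extremal sequence.* Let $0<\alpha<\alpha_*$, and again write $c_j=(\alpha^2-V_j)^{1/2}$. For each $N$, maximize $\sum_{j\le N}(c_j-x_j/2)$ over all positive $x_1,\dots,x_N$, ordered or not, for which every $V_j\le\alpha^2$. The constraints bound each $x_j$ away from 0, and the objective tends to $-\infty$ if any $x_j\to\infty$. So the maximum $M_N$ is attained.

At a maximizer every $c_j$ is positive. Otherwise, dividing all the $x_i$ by $1-\eta$ would gain at least $\alpha\sqrt\eta$ and lose only $O(\eta)$. Differentiation with respect to $1/x_i$ therefore gives
$$x_i^2=\sum_{j\ge i}(j-i+\tfrac12)\,d_j,\qquad d_j=\frac1{j^2c_j}.\tag{2.8}$$
Thus the $x_i$ decrease and the $c_j$ are nonincreasing. Since $\alpha<\alpha_*$, it follows that $M_N<0$.

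We claim that the last value $c_N$ of the $N$th maximizer satisfies
$$\liminf_{N\to\infty}c_N=0.\tag{2.9}$$
Put $v_j=\sum_{i\le j}1/(2x_i)$. By (2.8), $x_i^2\ge(N-i+1)^2/(2\alpha N^2)$, so $v_N=O(N\log N)$. Appending $x_{N+1}=1/N$ gives
$$V_{N+1}=\frac{N^2V_N+2v_N+N/2}{(N+1)^2}\le V_N+o(1).$$
If (2.9) failed, the extended sequence would be feasible for all large $N$, and $M_{N+1}\ge M_N+c_N-o(1)$. Then $M_N\to\infty$, which is impossible.

*Step 4: the least favorable path.* Take the $N$th maximizer. Put
$$S_i=\sum_{j\ge i}d_j,\qquad y_i=\Big(\sum_{l\ge i}S_l\Big)^{1/2},\qquad y_{N+1}=0.$$
Equation (2.8) says that $x_i^2=(y_i^2+y_{i+1}^2)/2$. Hence $y_i+y_{i+1}\le2x_i$.

Let $W_i$ be the even function that equals $1/(2x_i)$ on $[0,y_{i+1}]$, vanishes beyond $y_i$, and is linear in between. Its integral is at most 1. So $\langle W_i,W_l\rangle\le1/(2x_{\min(i,l)})$, and $k_j=W_1+\dots+W_j$ satisfies
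$$\|k_j\|^2\le j^2V_j,\qquad k_j(0)=v_j.$$

Let $F_t$ be the polygon that starts at 0 and takes the steps $d_Nk_N,\dots,d_1k_1$, in that order, each in unit time. Every $F_t$ is a combination of the $W_i$, with the coefficient of $W_i$ in $[0,S_i]$. Its slope on $(y_{i+1},y_i)$ is therefore, in absolute value, at most
$$\frac{S_i}{2x_i(y_i-y_{i+1})}=\frac{y_i+y_{i+1}}{2x_i}\le1 .$$
Thus Step 2 applies.

Let $h$ fall linearly from $j$ to $j-1$ during the step $d_jk_j$. Put $D=\sum_j1/c_j$, so that $D\ge N/\alpha$. The denominator of (2.7) is at most
$$\sum_j(1+V_j/c_j^2)^{1/2}=\alpha D.$$
The numerator is $\sum_j(j-\frac12)d_jv_j$. From (2.3), and from $V_j-V_{j-1}=c_{j-1}^2-c_j^2$,
$$2v_j\ge j^2V_j-(j-1)^2V_{j-1}\ge(2j-1)V_j+2(j-1)^2c_j(c_{j-1}-c_j),$$
where terms with the factor $j-1$ are absent for $j=1$. Also $(j-\frac12)(j-1)^2/j^2\ge j-\frac52$. So the numerator is at least
$$\sum_{j\ge1}\Big(1-\frac1j\Big)\frac{V_j}{c_j}+\sum_{j\ge2}\Big(j-\frac52\Big)(c_{j-1}-c_j)\ \ge\ \alpha^2D-\alpha^2\sum_j\frac1{jc_j}-Nc_N-\frac{3\alpha}2 .$$
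The last step uses summation by parts and $V_j/c_j+c_j=\alpha^2/c_j$.

Since $1/c_j$ is nondecreasing, Chebyshev's sum inequality gives $\sum_j1/(jc_j)\le D(1+\log N)/N$. Hence
$$\liminf_n\sqrt{B_n}\ \ge\ \alpha-c_N-\frac{\alpha(\frac52+\log N)}N .$$
Now use (2.9) and let $\alpha\uparrow\alpha_*$. ∎

### 2.4 Numerical Results

Both numerical bounds come from a two-sided exponential profile.

*The upper bound.* Let
$$G=\int_0^\infty\frac{e^{-y}}{1+y}\,dy=.596347\ldots,\qquad\eta=(G/2)^{2/3},\qquad\alpha_0=\frac1{2\sqrt\eta}.$$
Define a decreasing function $x(p)$ on $(0,1)$ by $x=\eta y$ and $p=(1+y)e^{-y}$. Direct integration gives
$$V(p):=\frac1{p^2}\int_0^p\frac{p-q}{x(q)}\,dq=\alpha_0^2\,\frac{1+2y}{(1+y)^2},$$
$$\int_0^1\sqrt{\alpha_0^2-V(p)}\,dp=\alpha_0G=\eta=\frac12\int_0^1x(p)\,dp.$$

Let $1/x_j$ be the mean of $1/x$ over $((j-1)/N,j/N)$. By Jensen's inequality, $\frac12\sum x_j\le N\eta$. Moreover, $|V_j-V(j/N)|$ is at most $1/(2j)$ times the mean of $1/x$ over $(0,j/N)$. That mean is bounded and tends to 0 with $j/N$. So the difference tends to 0 uniformly in $j$ as $N\to\infty$.

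It follows that (2.4) holds for any $\alpha>\alpha_0$ when $N$ is large. Therefore
$$3^{1/3}\alpha_*^2\le\left(\frac3{16G^2}\right)^{1/3}<.808 .$$

*The lower bound.* For $0\le t\le\frac12$ put $F_t(x)=te^{-2|x|}$. For $\frac12\le t\le\frac{13}4$ put
$$F_t(x)=\begin{cases}t-|x|,&|x|\le t-\frac12,\\[2pt] \frac12e^{-2(|x|-t+1/2)},&\text{otherwise.}\end{cases}\tag{2.10}$$
These functions are 1-Lipschitz, with $F_t(0)=t$ and $\|\dot F_t\|^2=\max(\frac12,2t-\frac12)$. For the triangles of Brown and Farrell the last quantity is $2t$.

Let $h$ interpolate linearly the values $h(j/4)=h_j$ of Table 1, and put $I_j=\max(\frac12,\frac{j-1}2)$. Apply the Cauchy–Schwarz inequality on each interval, followed by Simpson's rule, which is exact for cubics. The $j$th interval then contributes to the denominator of (2.7) at most
$$E_j=\left\{(h_j-h_{j-1})^2+\frac{I_{j-1}h_{j-1}^2+\frac12(I_{j-1}+I_j)(h_{j-1}+h_j)^2+I_jh_j^2}{96}\right\}^{1/2}.$$

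*Table 1. The Weights $h_j$ and the Values $E_j$, Rounded Upward*

| $j$ | $h_j$ | $E_j$ | $j$ | $h_j$ | $E_j$ |
|---|---|---|---|---|---|
| 0 | 1000 | | 7 | 271 | 197.4 |
| 1 | 985 | 176.1 | 8 | 165 | 144.8 |
| 2 | 942 | 175.7 | 9 | 92 | 96.2 |
| 3 | 856 | 212.0 | 10 | 47 | 57.8 |
| 4 | 724 | 256.5 | 11 | 21 | 32.2 |
| 5 | 567 | 264.5 | 12 | 7 | 16.3 |
| 6 | 409 | 241.6 | 13 | 0 | 7.4 |

The numerator of (2.7) is 1396.5, and the denominator is at most 1878.5. Hence
$$3^{1/3}\alpha_*^2\ge3^{1/3}(1396.5/1878.5)^2>.797.$$
This completes the proof of Theorem 2.2. It also shows that the explicit family (2.10) gives a bound within 1.5% of the best possible.

### 2.5 Kernel Estimators: Every Sample Size

Now let $\mathfrak F$ be any convex class of densities and let $T$ be affine. Let $K_n$ be the minimax risk among *affine estimators* $n^{-1}\sum k(X_i)$, where $k$ is any function that is square integrable under each $f\in\mathfrak F$. These are the kernel estimators without the requirement $\int k=1$.

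For $0<z<1$ put
$$\tau(z)=\int_0^{\pi/2}\frac{z\cos\phi}{1-z\cos\phi}\,d\phi=\frac{\pi/2+\arcsin z}{\sqrt{1-z^2}}-\frac\pi2,$$
and define
$$\gamma=\min_{0<z<1}z^2\left(\frac1{\tau(z)}+\frac{\tau(z)}4\right)^2.\tag{2.11}$$
The expression in (2.11) tends to 1 as $z\to0$ and to $\infty$ as $z\to1$, and it is less than 1 at $z=.6$. So the minimum is attained. Numerically, $\gamma\approx.4634$, near $z=.596$.

**Theorem 2.3.** For every $n$, every convex $\mathfrak F$, and every affine $T$, we have $B_n\ge\gamma K_n$. Straight segments suffice to obtain this bound. No larger constant is valid for all $n$, $\mathfrak F$, and $T$, even on a sample space of three points.

Let $\omega(dt)=(2/\pi)\sqrt{1-t^2}\,dt$ on $[-1,1]$.

**Lemma 2.1.** Suppose that $\mathfrak F$ is the convex hull of finitely many densities and that $K_n=1$. Then $\mathfrak F$ contains a segment $f_t$, $|t|\le1$, on which $T$ has slope $\ell\ge1$ and
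$$\int n\,i\,d\omega\le4(\ell-1).$$

*Proof.* Let $\bar f$ be the average of the generating densities. The risk of $k$ at $f$ is $n^{-1}\mathrm{var}_fk+\beta_f^2$, where $\beta_f=T(f)-E_fk$. Its maximum over $f$ is continuous, convex, and coercive on $L^2(\bar f)$, so it has a minimizer $k$.

At the densities where the risk of $k$ equals 1, consider the gradients of the risk,
$$2(f/\bar f)\{(k-E_fk)/n-\beta_f\}.$$
They form a compact set in a finite-dimensional space. Their convex hull contains 0, since otherwise a small step in a separating direction would lower the maximum risk.

Hence there is a random $f$, taking finitely many values, with the following property. If $X$ is drawn from $f$, $\beta=\beta_f$, and $\xi=(k(X)-E_fk)/n$, then
$$E(\xi-\beta\mid X)=0,\qquad E(\xi\mid f)=0,\qquad nE(\xi^2\mid f)=1-\beta^2.$$
In particular, $|\beta|\le1$ and $E\beta=0$. Put $\sigma=E\beta^2$. Then
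$$0=E[(\xi-\beta)k(X)]=(1-\sigma)-E[\beta(T(f)-\beta)],$$
so $E[\beta T(f)]=1$. Define
$$f_t=\frac{E[(1+2t\beta+\beta^2)f]}{1+\sigma}.$$
This is a mixture of members of $\mathfrak F$, and $T(f_t)$ has slope $\ell=2/(1+\sigma)$. Like every segment, it is a path, because $i(t)\le1/(1-t^2)$.

Let $\zeta=E(\beta\mid X)=E(\xi\mid X)$. Since $E(\beta^2\mid X)\ge\zeta^2$,
$$i(t)\le\frac4{1+\sigma}\,E\,\frac{\zeta^2}{1+2t\zeta+\zeta^2}.$$
We have $\int(1+2t\zeta+\zeta^2)^{-1}\omega(dt)=1$. For $|\zeta|<1$ this follows from the generating function of the Chebyshev polynomials of the second kind, and for $|\zeta|=1$ from direct integration. Finally, $nE\zeta^2\le nE\xi^2=1-\sigma$. Thus
$$\int n\,i\,d\omega\le\frac{4(1-\sigma)}{1+\sigma}=4(\ell-1).\qquad∎$$

*Proof of the inequality in Theorem 2.3.* First let $\mathfrak F$ be the convex hull of finitely many densities. The case $K_n=0$ is trivial, so rescale $T$ to make $K_n=1$, and take the segment of Lemma 2.1. If $\ell=1$, then $i=0$, and (2.2) with $h=1$ gives $r_*\ge1$.

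Otherwise choose $z$ so that $\tau=\tau(z)$ satisfies $\tau^2=4(\ell-1)$. For $|\phi|\le\pi/2$ put
$$h=\frac1{1-z\cos\phi},\qquad g=h\cos\phi,\qquad t=\frac z\tau\int_0^\phi g\,d\phi .$$
Then $t$ runs over $[-1,1]$, and $h'=dh/dt=-\tau h\tan\phi$. Concavity of the square root gives
$$(h'^2+n\,i\,h^2)^{1/2}\le\frac{\tau h}{\cos\phi}+\frac g{2\tau}(n\,i-\tau^2).\tag{2.12}$$

We show that the last term has nonpositive integral in $t$. Take $\phi>0$ and regard $h$ as a function of $y=\sin\phi$. Since $dg/d\phi=-h^2y$,
$$-\frac{d(g^2)}{d(t^2)}=\frac{\tau^2}{z^2}\,h(y)\Big/\int_0^1\frac{h(qy)}{h(y)}\,dq .$$
The function $h(y)$ decreases. The ratio $h(qy)/h(y)$ increases with $y$, because
$$-\frac{d\log h}{d\log y}=z\cdot\frac{1+\cos\phi}{\cos\phi}\cdot\frac{1-\cos\phi}{1-z\cos\phi}$$
increases. So $g^2$ is a convex function of $t^2$ that vanishes at $t^2=1$. It follows that $g/\sqrt{1-t^2}$ decreases in $|t|$.

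The information along a segment is convex, so $i(t)+i(-t)$ increases in $|t|$. Chebyshev's integral inequality under $\omega$ now yields
$$\int g\,n\,i\,dt\le\int g\,dt\int n\,i\,d\omega\le\tau^2\int g\,dt,$$
as required.

By (2.12), the denominator of (2.2) is at most $z\int h^2d\phi+2$. This equals $\int h^2\cos\phi\,d\phi$, since $d(h\sin\phi)/d\phi=h^2(\cos\phi-z)$. The numerator is $(\ell z/\tau)\int h^2\cos\phi\,d\phi$. Therefore
$$\sqrt{r_*}\ge\frac{\ell z}\tau=z\Big(\frac1\tau+\frac\tau4\Big)\ge\sqrt\gamma .$$

It remains to show that, for general $\mathfrak F$, $K_n$ is the supremum of its values on the convex hulls of finite sets. Let $r$ exceed that supremum. For each finite $S\subset\mathfrak F$, choose $k_S$ with risk at most $r$ on the hull of $S$. For fixed $f$, the $k_S$ with $f\in S$ are bounded in $L^2(f)$.

By Tychonoff's theorem, one subnet converges weakly in every $L^2(f)$, say to $k_f$. By convexity, the risk of $k_f$ at $f$ is at most $r$. Comparison with the limit for $(f_1+f_2)/2$ shows that $k_{f_1}=k_{f_2}$ a.e. on $\{f_1f_2>0\}$. By $\sigma$-finiteness, countably many of the sets $\{f>0\}$ cover each of the others up to a null set. So the $k_f$ are restrictions of a single function, and $K_n\le r$. ∎

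### 2.6 Kernel Estimators: An Extremal Example

*Proof of the sharpness in Theorem 2.3.* Let $z_0$ attain the minimum in (2.11), and let $\tau_0=\tau(z_0)$. Stationarity reads
$$(4-\tau_0^2)\,z_0\tau'(z_0)/\tau_0=4+\tau_0^2,\tag{2.13}$$
so $\tau_0<2$. Put
$$\lambda=\frac{2\tau_0^2}{4-\tau_0^2},\qquad r_0=\frac{z_0^2\tau_0^2}4=\gamma\Big(\frac\lambda{1+\lambda}\Big)^2 .$$
Let $X$ take the values $-1,0,1$. Write $p=EX^2$ and $T=\theta=\sqrt n\,EX$. Let $\mathfrak F$ be the convex class of distributions for which $|\theta|\le\lambda(1-p)$.

*The affine risk.* By symmetry and convexity, it suffices to consider $k(x)=c\sqrt n\,x$. At $\theta=0$, $p=1$ its risk is $c^2$. The class also contains a distribution with $\theta=\lambda_n:=\lambda/(1+\lambda/\sqrt n)$, where the risk is at least $(1-c)^2\lambda_n^2$. Hence
$$K_n\ge\Big(\frac{\lambda_n}{1+\lambda_n}\Big)^2\to\frac{r_0}\gamma .$$

*The Cramér–Rao bound.* For each $p\in[0,1]$ we first find a continuously differentiable $m(\theta)$ such that
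$$p\,m'(\theta)^2+(\theta-m)^2\le r_0\qquad\text{for }|\theta|\le\lambda(1-p).\tag{2.14}$$
If $p\le r_0$, take $m=\theta$. Otherwise put $z=\sqrt{r_0/p}$. The equations $\theta-m=\sqrt{r_0}\sin\phi$ and $m'=z\cos\phi$, with $m(0)=0$, define a solution on $|\theta|\le L(p)$, where
$$L(p)=\sqrt p\,\tau\big(\sqrt{r_0/p}\big).$$
The function $L$ is a power series in $p^{-1/2}$ with positive coefficients, so it is convex. At $p_0=\tau_0^2/4$ we have $L(p_0)=\tau_0^2/2=\lambda(1-p_0)$, and (2.13) gives $L'(p_0)=-\lambda$. Hence $L(p)\ge\lambda(1-p)$, which proves (2.14).

Fix $r>r_0$. Approximate each solution of (2.14) in $C^1$ by a polynomial. With $r$ in place of $r_0$, that polynomial satisfies (2.14) for all nearby $p$. The inequality is convex in $m$ and involves no derivative in $p$. A partition of unity in $p$ therefore gives a smooth $m(\theta,p)$, not depending on $n$, with
$$p\,m_\theta^2+(\theta-m)^2\le r\qquad\text{for }0\le p\le1,\ |\theta|\le\lambda(1-p).$$
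Along any path, the Cauchy–Schwarz inequality gives
$$(dm/dt)^2\le i(t)\,E(\sqrt n\,m_\theta X+m_pX^2)^2=n\,i(t)\{p\,m_\theta^2+O(1/n)\},$$
with a uniform error term. Thus $B_n\le r+O(1/n)$. Letting $r\downarrow r_0$ shows that $\limsup B_n/K_n\le\gamma$. ∎

## APPENDIX: SOLVING THE DIFFERENTIAL INEQUALITY

Let $\mathfrak F$ and $T$ be arbitrary. Fix $0<c<\alpha$, and put $\psi(e)=\{\alpha^2-\min(e^2,c^2)\}^{1/2}$. Along a path, consider
$$du=\psi(T-u)\,ds,\qquad u(t_0)=T(f_{t_0})+c.\tag{A.1}$$
The function $\psi$ is bounded and Lipschitz. So the equation has a unique solution for any initial value, and the solution depends continuously on that value. Say that the path *escapes* if $T-u$, which starts at $-c$, reaches $c$.

**Theorem A.1.** (a) If no path escapes, then $B_n\le\alpha^2$. (b) A path that escapes has $r_*\ge c^2$.

*Proof.* (a) Let $m(f)$ be the infimum of the terminal values of $u$ over all paths that end at $f$. The one-point path gives $m\le T+c$. Since no path escapes, $m\ge T-c$.

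Take any path and two times $t,t'$, in either order. Append the piece from $f_t$ to $f_{t'}$ to paths that nearly attain $m(f_t)$. This shows that $m(f_{t'})$ is at most the terminal value of the solution of $du=\psi(T-u)\,ds$ along that piece, started from $m(f_t)$.

Using both orders gives $|m(f_{t'})-m(f_t)|\le\alpha|s(t')-s(t)|$, so $m$ is absolutely continuous along the path. As $t'\to t$, the solutions just used stay within $o(1)$ of $m(f_t)$, and $T$ stays within $o(1)$ of $T(f_t)$. Hence
$$|m(f_{t'})-m(f_t)|\le\{\psi(T(f_t)-m(f_t))+o(1)\}\,|s(t')-s(t)|.$$
Because $|T-m|\le c$, this is (2.1) with $r=\alpha^2$.

(b) Suppose that $m$ solves (2.1) on the path with $r<c^2$. Then $m<u$ at $t_0$, and $m>u$ when $T-u=c$. Let $t$ be the first time at which $m=u$. By continuity,
$$\{r-(T-m)^2\}^{1/2}<\psi(T-u)$$
on an interval ending at $t$. On that interval $u-m$ is nondecreasing, and it is positive before $t$. So it cannot vanish at $t$, a contradiction. ∎
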